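# Generalized Proximity and Projection with Nested and Overlapping Norms: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a dichotomy for generalized proximity operators and projections with nested and overlapping mixed-norms. The norm is given by a circuit of weighted $\ell_q$-norms with $m$ edges and depth $D$. The distance is separable, convex, finite at the origin, and accessed only through its values. Suppose that the $\ell_1$ gates are outermost, the $\ell_\infty$ gates are innermost, and the remaining exponents lie, in any order, in a fixed compact subinterval of $(1,\infty)$. We then solve both problems in $m^{1+o(1)}(D\log(1/\epsilon))^{O(1)}$ expected real operations, up to an additive error of $\epsilon$ times the objective value at the origin. For every other fixed sequence of exponents, we show that even the Euclidean problems are as hard as general sparse linear programming. The tractable norms need not be submodular. Our algorithm rests on an exchange inequality that takes the place of submodularity.

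## 1 Introduction

We study the generalized proximity operator and the generalized projection problem,

$$\min_{x}\quad F(x,y)+\lambda N(x), \tag{GPO}$$

$$\min_{x}\quad F(x,y)\quad\text{s.t.}\quad N(x)\le\gamma, \tag{GPP}$$

where $\lambda,\gamma>0$, $N$ is a norm on $\mathbb R^n$, and

$$F(x,y)=\sum\nolimits_{i=1}^n f_i(x_i,y_i). \tag{1.1}$$

Each $f_i(\cdot,y_i)$ is convex and nonnegative, vanishes at $y_i$, and is finite at $0$. We assume neither smoothness nor strict convexity. The *Euclidean* case is $F=\frac12\|x-y\|_2^2$.

Sra [15] solved these problems for the $\ell_1$, $\ell_\infty$ and $\ell_{1,\infty}$ norms. He ranked non-separable norms as the hardest extension, naming nested norms [14] and composite absolute penalties [19], whose groups may overlap. The following definition covers both.

**Definition 1** (Norm circuit). A *norm circuit* is a directed acyclic graph whose nodes are all reachable from a root and whose leaves are the coordinates $1,\dots,n$. Each edge $e$ has a weight $w_e>0$. Each non-leaf node $g$, called a *gate*, has an exponent $q_g\in[1,\infty]$. Put

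$$N_i(x)=|x_i|,\qquad N_g(x)=\big\|\big(w_eN_c(x)\big)_{e=(g,c)}\big\|_{q_g},\qquad N=N_{\rm root}.$$

The *size* $m$ is the number of edges, and the *depth* $D$ is the length of a longest path. The circuit has *pattern* $(q_1,\dots,q_D)$ if every root-to-leaf path meets exactly these exponents in this order.

For example, the overlapping group lasso has pattern $(1,2)$.

**Definition 2** (Tame). Let $1<a\le2\le b<\infty$. A gate is a *sum gate* if $q_g=1$, *regular* if $a\le q_g\le b$, and a *max gate* if $q_g=\infty$. A circuit is *$(a,b)$-tame* if every root-to-leaf path consists of sum gates, then regular gates, then max gates, where each block may be empty. A pattern is *tame* if all its $1$'s come first and all its $\infty$'s come last.

For $0<\epsilon\le1/2$, an *$\epsilon$-solution* is a feasible point whose objective value is within $\epsilon F(0,y)$ of the optimum. We charge unit cost for real arithmetic, comparisons, powers, logarithms, and evaluations of the $f_i$.

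**Theorem 3.** *Fix $a$ and $b$. For every $(a,b)$-tame circuit and every $F$ as in (1.1), an $\epsilon$-solution of (GPO) or (GPP) can be computed in expected time*

$$m^{1+o(1)}\big(D\log(1/\epsilon)\big)^{O(1)}.$$

*The bound depends on $a$ and $b$, but not on the weights, $F$, $y$, $\lambda$ or $\gamma$.*

The converse refers to linear programming in feasibility form.

> **(LP)** The input is an integer matrix $A$ with $m$ nonzeros and no zero row or column, and an integer vector $c$. All entries have magnitude at most $U$, and $Az=c$ has a solution with $0\le z\le U$. Given $0<\delta\le 1/2$, find $z\ge0$ with $\|Az-c\|_\infty\le\delta$.

**Theorem 4.** *Fix a pattern that is not tame. In $O(m)$ time, (LP) reduces to one Euclidean (GPP) on a circuit with this pattern and size $O(m)$, with $\epsilon=(\delta/(mU))^{O(1)}$. It also reduces to $O(\log(mU/\delta))$ Euclidean (GPO) problems of the same kind.*

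Thus, unless (LP) can be solved in time $m^{1+o(1)}\log^{O(1)}(U/\delta)$, a fixed pattern admits an $m^{1+o(1)}\log^{O(1)}(1/\epsilon)$ algorithm exactly when it is tame. For instance, $(1,2)$, $(3,2)$ and $(1,4,2,3,\infty)$ are easy, while $(2,1)$ and $(\infty,2)$ are hard.

The main difficulty in Theorem 3 is global. Minimum-cost flow lets us optimize over a box in which each coordinate varies by a small factor. But if a coordinate is too small by a factor $K$, convexity guarantees such a step only about a $1/K$ share of the remaining gap. When $N$ is submodular on the positive orthant, one can avoid this by approaching the optimum from above. Tame norms need not be submodular. For

$$N(x)=\big((x_1^2+x_2^2)^{3/2}+x_3^3\big)^{1/3},$$

the derivative $\partial_1\partial_2N$ has the sign of $x_3^2-x_1^2-x_2^2$. Sections 2.2 and 2.3 supply the replacement.

### 1.1 Related Work

For disjoint groups, root-finding methods appear in [15, 16]. Condat [7] recently gave an exact linear-time Euclidean $\ell_{1,\infty}$ projection, contrary to a conjecture in [15]. Jenatton et al. [9] treat sums of $\ell_2$- or $\ell_\infty$-norms over tree-structured groups. Mairal et al. [12] reduce sums of $\ell_\infty$-norms over arbitrary groups, with one weight per group, to quadratic network flow. Other overlapping penalties are usually handled by iterative methods without almost-linear high-accuracy guarantees [17, 18]. Some two-level cases can be written with two variables per term, and the recent solvers for such problems [10, 20] are nearly linear only on sufficiently dense instances. We know of no published almost-linear bound for general overlaps with finite exponents.

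Section 2.1 combines known ideas: multiplicative trust regions from matrix scaling [6], iterative refinement [1], local approximation by graphs [3], and convex dual network flow [2]. Section 2.2 uses $p$-convexity from the theory of Banach lattices [11]. Its role was suggested by Meyers' higher-integrability estimate [13], which remains available when a maximum principle is not. Reductions from linear programming in the spirit of Theorem 4 appear in [8].

## 2 Efficiently solving (GPO)

In this section $N$ is $(a,b)$-tame, and constants may depend on $a$ and $b$. Operations on vectors and inequalities between them are coordinatewise. We first normalize the problem, starting from the sign argument of [15, Lemma 1].

**Lemma 5.** *It suffices to minimize, to additive error $\epsilon$,*

$$H(x)=\sum\nolimits_i f_i(x_i)+N(x)\quad\text{over}\quad 0\le x\le u. \tag{2.1}$$

*Here the root is a sum gate, the $f_i$ are convex, nonincreasing and nonnegative on $[0,\infty)$, $\sum_if_i(0)=1$, $u>0$, and $N(u)\le m^D$.*

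*Proof.* Clipping $x_i$ to the interval between $0$ and $y_i$ increases neither $F$ nor $N$. Flip signs, and delete the coordinates with $y_i=0$ together with any gates left without children. Extend each $f_i$ by zero beyond $y_i$.

If $F(0,y)=0$, then $x=0$ is optimal. Otherwise divide the objective by $F(0,y)$, and absorb the multiplier of $N$ into the edge leaving a new sum gate placed above the root. From now on $m$ and $D$ refer to this circuit.

Let $\omega_i$ be the largest product of weights along a path from the root to $i$. These numbers take $O(m)$ time to compute, and $N(x)\ge\omega_ix_i$. Since $H(0)=1$, a minimizer lies below $u_i=\min(y_i,1/\omega_i)$. Bounding every gate by a sum shows that $N(u)$ is at most the number of root-to-leaf paths, which is at most $m^D$. □

For $0<\mu\le12m^D$ we work with the barrier function

$$J(x)=J_\mu(x)=\sum\nolimits_i\varphi_i(x_i)+N(x),\qquad \varphi_i(t)=f_i(t)-\mu\ln t.$$

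A *box* is a set $[l,l']$ with $0<l\le l'\le u$, and its *width* is $\max_il'_i/l_i$. A *$\xi$-minimizer* over a set is a point of that set whose value is within $\xi$ of the minimum.

Let $x^\star$ minimize $J$ over a set $Q$ that is a box or $(0,u]$. Then $\mu/x^\star$ is a subgradient at $x^\star$ of $H$ restricted to $Q$. For $z\in Q$ and $t=z/x^\star$, this gives $J(z)-J(x^\star)\ge\mu\sum_i(t_i-1-\ln t_i)$. Consequently,

$$J(z)-J(x^\star)\le\mu/6\quad\Longrightarrow\quad z/2\le x^\star\le2z. \tag{2.2}$$

### 2.1 GPO over a narrow box

Call leaves and max gates *terminals*, and fix $x>0$. For an edge $e=(g,c)$ leaving a sum gate or a regular gate, put

$$\pi_e=\big(w_eN_c(x)/N_g(x)\big)^{q_g}.$$

These numbers sum to one at each such gate. They define a random walk from the root, which we stop at the first terminal. Let $\rho_e$ be $N(x)$ times the probability that the walk uses $e$. For a terminal $v$, let $\rho_v$ be $N(x)$ times the probability that the walk stops at $v$. All these quantities take $O(m)$ time to compute.

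For a vector $k$ indexed by the nodes other than sum gates, define

$$\mathcal E(k)=\sum_{e=(g,c):\ g\text{ regular}}\rho_e(k_c-k_g)^2.$$

Now multiply the value of each terminal $v$ by $1+h_v$, and re-evaluate the sum gates and regular gates. Let $\tau_v$ be the factor by which node $v$ changes, and let $\Phi(h)$ be the new value of the root. At a sum gate, $\tau_g=\sum_e\pi_e\tau_c$. At a regular gate, $\tau_g^{q_g}=\sum_e\pi_e\tau_c^{q_g}$, so the power-mean inequality gives

$$\sum\nolimits_e\pi_e\tau_c^a\le\tau_g^a,\qquad \tau_g^b\le\sum\nolimits_e\pi_e\tau_c^b. \tag{2.3}$$

**Lemma 6.** *Let $\theta=1/(4b)$ and $\|h\|_\infty\le\theta$. For every $k$ that agrees with $h$ on the terminals,*

$$\frac{a-1}{5}\,\mathcal E(\tau)\ \le\ \Phi(h)-N(x)-\sum\nolimits_v\rho_vh_v\ \le\ 2bD\,\mathcal E(k).$$

*Proof.* By monotonicity and homogeneity, every $\tau_v$ lies in $I=[1-\theta,1+\theta]\subseteq[7/8,9/8]$. Put $\chi_q(t)=(t^q-1)/q-(t-1)$. If $t$ is a ratio of two numbers in $I$ and $q\in[a,b]$, then $t^{q-2}\in[1/2,2]$. Hence

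$$\tfrac{q-1}{4}(t-1)^2\le\chi_q(t)\le(q-1)(t-1)^2.$$

Let $T$ be a random variable with values in $I$ and mean $\bar T$. If $M\in I$ and $\mathbb E\,T^a\le M^a$, then

$$M-\bar T\ \ge\ M\,\mathbb E\,\chi_a(T/M)\ \ge\ \tfrac{a-1}{5}\,\mathbb E\,(T-M)^2. \tag{2.4}$$

Also,

$$(\mathbb E\,T^b)^{1/b}=\bar T\big(1+b\,\mathbb E\,\chi_b(T/\bar T)\big)^{1/b}\le\bar T+2b\operatorname{Var}T. \tag{2.5}$$

Denote the middle expression of the lemma by $R$, and the last node of the walk by $Z$. Then

$$R=N(x)\,\mathbb E[\tau_{\rm root}-\tau_Z]=\sum\nolimits_e\rho_e(\tau_g-\tau_c).$$

The edges leaving a sum gate contribute zero in total. Applying (2.3) and (2.4) at each regular gate gives the lower bound.

For the upper bound, let $G$ be the first node of the walk that is not a sum gate, so that $\tau_{\rm root}=\mathbb E\,\tau_G$. By tameness, all steps after $G$ leave regular gates. Iterating (2.3) therefore gives $\tau_G^b\le\mathbb E[\tau_Z^b\mid G]$. By (2.5),

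$$R\le2bN(x)\,\mathbb E\operatorname{Var}(h_Z\mid G)\le2bN(x)\,\mathbb E\,(k_Z-k_G)^2.$$

Apply Cauchy–Schwarz along the at most $D$ edges from $G$ to $Z$. □

Let $x$ lie in a box $Q=[l,l']$ of width at most $K$. Put $P=30m^D$ and $I_i=[l_i/x_i-1,\ l_i'/x_i-1]$. For an edge $e=(g,c)$ leaving a max gate, put

$$\sigma_e=\frac{N_g(x)}{w_eN_c(x)}-1\ge0.$$

On the cube $\|k\|_\infty\le\theta$ we define the model

$$\begin{aligned}\mathcal M(k)={}&\sum_i\big[\varphi_i(x_i(1+k_i))-\varphi_i(x_i)\big]+\sum_{v\text{ terminal}}\rho_vk_v+\frac{a-1}{5}\,\mathcal E(k)\\&+P\sum_{e=(g,c):\ g\text{ max}}(k_c-k_g-2\sigma_e)_++P\sum_i\operatorname{dist}(k_i,I_i).\end{aligned}$$

Convexity and nonnegativity bound the slope of $f_i$ at $t$ by $f_i(0)/t$ in magnitude. So $k_i\mapsto\varphi_i(x_i(1+k_i))$ is $(2+2\mu)$-Lipschitz for $|k_i|\le1/2$. Note also that $2+2\mu+N(x)\le P$.

**Lemma 7.** *Let $\eta=(a-1)/(10bD)$.*

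*(i) We have $\min\mathcal M\le-\frac\theta K\big(J(x)-\min_QJ\big)$.*

*(ii) Given $k$ in the cube, put $\hat x_i=x_i(1+\eta k_i)$, and let $x^+$ be $\hat x$ clipped to $Q$. Then $J(x^+)-J(x)\le\eta\,\mathcal M(k)$.*

*Proof.* **(i)**: Let $x'$ minimize $J$ over $Q$. Put $x''=x+\frac\theta K(x'-x)$ and $k_v=N_v(x'')/N_v(x)-1$. Then $\|k\|_\infty\le\theta$ and $k_i\in I_i$.

On an edge leaving a max gate we have $1+k_c\le(1+\sigma_e)(1+k_g)$, and so $k_c-k_g\le2\sigma_e$. Both penalties therefore vanish. The lower bound in Lemma 6 gives $\mathcal M(k)\le J(x'')-J(x)$, and convexity of $J$ finishes the proof.

**(ii)**: For edges leaving max gates put $\nu_e=(k_c-k_g-2\sigma_e)_+$, and let $\nu=\sum_e\nu_e$. Since $2\eta\le1+\eta k_g$,

$$1+\eta k_c\le(1+\sigma_e)(1+\eta k_g)+\eta\nu_e. \tag{2.12a}$$

If $c$ attains the maximum at gate $g$ for the input $\hat x$, then

$$\frac{N_g(\hat x)}{N_g(x)}=\frac1{1+\sigma_e}\cdot\frac{N_c(\hat x)}{N_c(x)}.$$

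The children of max gates are terminals. Induction along a path of maximizing children, using (2.12a), thus gives $N_v(\hat x)/N_v(x)\le1+\eta k_v+\eta\nu$ for every terminal $v$. By monotonicity and the triangle inequality,

$$N(\hat x)\le\Phi(\eta k)+\eta\nu N(x).$$

By Lemma 6 and the choice of $\eta$,

$$\Phi(\eta k)-N(x)\le\eta\Big(\sum\nolimits_v\rho_vk_v+\tfrac{a-1}{5}\,\mathcal E(k)\Big).$$

By convexity, the change in each $\varphi_i$ is at most $\eta$ times the corresponding term of $\mathcal M$. Finally,

$$|x_i^+-\hat x_i|/x_i=\operatorname{dist}(\eta k_i,I_i)\le\eta\operatorname{dist}(k_i,I_i),$$

so clipping increases $J$ by at most $\eta P\sum_i\operatorname{dist}(k_i,I_i)$. Add these bounds. □

To minimize the model we use two published results.

- A minimum-cost flow with $M$ arcs, integer demands, and integer capacities and costs bounded by $C$ can be computed in time $M^{1+o(1)}\log^2C$ with high probability [5, Theorem 1.1].
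- With integer arc lengths bounded by $C$ in magnitude, single-source shortest paths or a negative cycle can be found in expected time $O(M\log^8M\log C)$ [4].

Applied to the residual graph, the second algorithm checks the output of the first and supplies optimal node potentials. Repeating after a failure gives both in expected time $M^{1+o(1)}\log^2C$.

**Lemma 8.** *For $0<\zeta\le1/2$, a point $k$ in the cube with $\mathcal M(k)\le\frac12\min\mathcal M+\zeta$ can be found in expected time $m^{1+o(1)}(D\log(1/\zeta))^{O(1)}$.*

*Proof.* Add a node $0$ with $k_0=0$. Then $\mathcal M$ is a sum of $O(m)$ terms $\psi(k_v-k_{v'})$. Each $\psi$ is convex and $2P$-Lipschitz on $[-2\theta,2\theta]$, and $\psi(0)=0$.

Let $\Delta=\theta2^{-j}$ for an integer $j\geq0$, and let $\bar\psi\ge\psi$ be the linear interpolant of $\psi$ at $0,\pm\Delta,\pm2\Delta,\pm4\Delta,\dots,\pm2\theta$. If $|d|\ge\Delta$, some interpolation point $t$ lies between $d/2$ and $d$. Convexity then gives

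$$\bar\psi(d/2)\le\frac d{2t}\,\psi(t)\le\tfrac12\psi(d).$$

If $|d|<\Delta$, then $\bar\psi(d/2)\le\frac12\psi(d)+2P\Delta$.

Round the slopes of $\bar\psi$ down to multiples of $\Delta$, keeping $\bar\psi(0)=0$. This preserves convexity and changes values by at most $\Delta$. Let $k$ minimize the sum of the rounded interpolants over the cube. Comparing it with half of a minimizer of $\mathcal M$ gives

$$\mathcal M(k)\le\tfrac12\min\mathcal M+O(mP\Delta).$$

So some $j=O(\log(mP/\zeta))$ suffices.

After scaling, the rounded objective is a linear function plus $O(mj)$ hinges $C(k_v-k_{v'}-t)_+$ with integer data. The cube constraints become further hinges, with $C$ larger than the Lipschitz constant of the rest. Each hinge equals $\max_{0\le\phi\le C}\phi\,(k_v-k_{v'}-t)$. The dual linear program is therefore a minimum-cost flow with one arc of capacity $C$ and cost $t$ per hinge, and with demands given by the linear part. Its optimal potentials yield $k$. All its integers have $O(\log(mP/\zeta))$ bits. □

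**Lemma 9.** *For a box $Q$ of width at most $K$ and $0<\xi\le1/2$, a $\xi$-minimizer of $J$ over $Q$ can be found in expected time $K\,m^{1+o(1)}(D\log(K/\xi))^{O(1)}$.*

*Proof.* Start anywhere in $Q$. The initial gap is at most $2m^D+\mu n\ln K$. By Lemmas 7 and 8, one step multiplies the gap by at most $1-\eta\theta/(2K)$ and adds at most $\zeta$. Take $\zeta=\xi\eta\theta/(4K)$ and perform $O(KD\log(PnK/\xi))$ steps. □

We denote this procedure by $\mathrm{NARROW}(Q)$. Its cost is linear in the width, so we can afford only widths $m^{o(1)}$.

### 2.2 An exchange inequality

Submodularity lets one replace two points by their coordinatewise maximum and minimum. The next lemma provides a weighted, approximate form of this exchange for every tame norm.

**Lemma 10.** *Let $x,x'>0$, $B>1$ and $\kappa=B^{-a}$. Define*

$$r=\big((1-\kappa)x^a+\kappa x'^a\big)^{1/a},\qquad s=x'+B(x-r).$$

*Then $r$ and $s$ lie coordinatewise between $x$ and $x'$, we have $x/(2B)\le s\le Bx$, and*

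$$B\,J(r)+J(s)\ \le\ B\,J(x)+J(x'). \tag{2.6}$$

*Proof.* For scalars $t,t'\ge0$ put

$$\alpha(t,t')=\big((1-\kappa)t^a+\kappa t'^a\big)^{1/a},\qquad\beta(t,t')=t'+Bt-B\alpha(t,t').$$

The function $B\alpha$ is the $\ell_a$-norm of $((B^a-1)^{1/a}t,\ t')$. It is convex, and its partial derivatives are at most $B$ and $1$, respectively. Hence $\beta$ is concave, positively homogeneous, and nondecreasing in both arguments.

Since $\alpha(t,t)=\beta(t,t)=t$, both $\alpha(t,t')$ and $\beta(t,t')$ lie between $t$ and $t'$. The inequality $B\alpha\ge t'$ gives $\beta\le Bt$. Since $a\le 2$, we also have

$$\beta(t,t')\ge\beta(t,0)\ge B\kappa t/a\ge t/(2B).$$

It remains to prove (2.6), which we do term by term. For $\varphi_i$, bound the values at $r_i$ and $s_i$ by the chord through $x_i$ and $x_i'$, and use $Br+s=Bx+x'$.

By tameness, $N$ is a nonnegative combination of the functions $N_v$, where $v$ ranges over the nodes that are not sum gates. Every exponent at or below such a node is at least $a$. So $z\mapsto N_v(z^{1/a})^a$ is computed by a circuit with exponents $q_g/a\ge1$, and is convex and positively homogeneous. This gives

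$$N_v(r)\le\alpha\big(N_v(x),N_v(x')\big).$$

Next, let $ct+c't'$ be the tangent plane of $\beta$ at $(N_v(x),N_v(x'))$. Then $c,c'\ge0$ and $s\le cx+c'x'$. Monotonicity and the triangle inequality give

$$N_v(s)\le cN_v(x)+c'N_v(x')=\beta\big(N_v(x),N_v(x')\big).$$

Add the two bounds with weights $B$ and $1$, and use $B\alpha+\beta=Bt+t'$. □

**Remark:** The point $s$ is within a factor $2B$ of $x$, however far away $x'$ is. The price is $B$ times the effect of a perturbation of relative size about $B^{-a}$. Since $a>1$, this price tends to zero as $B$ grows.

### 2.3 GPO over a wide box

Choose $B$ and $\xi$ by

$$B^{a-1}=5\cdot2^{\sqrt{\log_2m}},\qquad \xi=\frac{\min(1,\mu)}{12B^2}.$$

All calls to NARROW use this $\xi$. For $z\in Q$ and $t\ge1$, write $Q(z,t)=Q\cap[z/t,\ tz]$.

Algorithm 1 enlarges a box around $z$ by repeated doubling. After each doubling, one narrow step recovers nearly all of the available improvement, and a recursive call recovers the rest.

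> **Algorithm 1:** $\mathrm{WIDE}(Q,z,\Gamma)$
>
> **Input:** A box $Q$ of width at most $K$, and $z\in Q$ with $J(z)-\min_QJ\le\Gamma$.
> **Output:** A $\xi$-minimizer of $J$ over $Q$.
>
> 1. Set $x\leftarrow\mathrm{NARROW}(Q(z,2))$. If $\Gamma\le\mu/6$, return $x$.
> 2. For $t=2,4,8,\dots$, while $t<K$:
>    - (a) $x\leftarrow\mathrm{NARROW}\big(Q(z,2t)\cap[x/(2B),\ Bx]\big)$;
>    - (b) $x\leftarrow\mathrm{WIDE}\big(Q(z,2t),\ x,\ 5B^{1-a}\Gamma\big)$.
> 3. Return $x$.

**Lemma 11.** *Algorithm 1 is correct. If $K$ and $\Gamma/\mu$ are $m^{O(1)}$, it makes $m^{o(1)}$ calls to NARROW, each on a box of width $m^{o(1)}$.*

*Proof.* We use induction on the depth of the recursion. If $\Gamma\le\mu/6$, correctness follows from (2.2).

Otherwise we claim that iteration $t$ starts with a $\xi$-minimizer $x$ over $Q(z,t)$. This holds for $t=2$. Since $Q(z,t)=Q$ for $t\ge K$, the claim proves correctness. To propagate it, we need only check the input condition of the call in step (b).

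Put $V(t)=\min_{Q(z,t)}J$. The constraints $z/t\le x\le tz$ are jointly convex in $(x,t)$, so $V$ is convex. It is also nonincreasing, with $V(1)-V(t)\le\Gamma$. For $t\ge2$ it follows that

$$V(t)-V\big((1+2\kappa)t\big)\le2\kappa t\,\frac{V(1)-V(t)}{t-1}\le4\kappa\Gamma. \tag{2.7}$$

Let $x'$ minimize $J$ over $Q(z,2t)$, and form $r$ and $s$ as in Lemma 10. Both points lie in $Q(z,2t)$. Since $a\le2$,

$$r\le\big(1+(2^a-1)\kappa\big)^{1/a}\,tz\le(1+2\kappa)\,tz.$$

The power-mean inequality gives

$$r\ge(1-\kappa)x+\kappa x'\ge(1-\kappa/2)\,\frac zt\ge\frac z{(1+2\kappa)t}.$$

Thus $r\in Q(z,(1+2\kappa)t)$. By (2.6) and (2.7),

$$J(s)-V(2t)\le B\big(J(x)-J(r)\big)\le B\xi+4B^{1-a}\Gamma.$$

The point $s$ belongs to the box searched in step (a). So that step leaves a gap of at most $(B+1)\xi+4B^{1-a}\Gamma$. This is at most $5B^{1-a}\Gamma$, because $(B+1)\xi\le\mu/(6B)\le B^{1-a}\Gamma$. The input condition holds.

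Each level of the recursion divides $\Gamma$ by $2^{\sqrt{\log_2m}}$, so the depth is $O(\sqrt{\log m})$. Each call makes $O(\log m)$ further calls. The total number is

$$2^{O(\sqrt{\log m}\,\log\log m)}=m^{o(1)}.$$

Every box passed to NARROW has width at most $2B^2=m^{o(1)}$. □

### 2.4 GPO without a box

We now prove Theorem 3 for (GPO) by repeatedly halving $\mu$. We maintain a point $z$ that is a $\mu/6$-minimizer of $J_\mu$ over $(0,u]$. For $\mu=12m^D$ we can take $z=u$, since $0\le H\le2m^D$ on this set and $u$ minimizes the barrier term.

Let $x_\mu$ be the exact minimizer of $J_\mu$ over $(0,u]$, and suppose that $z$ satisfies the invariant for $2\mu$. Monotonicity of subgradients gives

$$\big\langle\mu/x_\mu-2\mu/x_{2\mu},\ x_\mu-x_{2\mu}\big\rangle\ge0.$$

With $t=x_\mu/x_{2\mu}$, this reads $\sum_i(2t_i+1/t_i)\le3n$. Together with (2.2), it places $x_\mu$ in the box

$$Q=(0,u]\cap[z/(6n),\ 6nz],$$

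which has width at most $36n^2$. Moreover,

$$J_\mu(z)-J_\mu(x_\mu)=J_{2\mu}(z)-J_{2\mu}(x_\mu)+\mu\sum\nolimits_i\ln\frac{z_i}{x_{\mu,i}}\le\frac\mu3+\mu n\ln(6n).$$

Hence $\mathrm{WIDE}(Q,z,\mu n\ln(9n))$ restores the invariant.

Stop when $\mu\le\epsilon/(2n)$, and let $x^*$ solve (2.1). Comparing $z$ with $(z+x^*)/2\ge z/2$ gives

$$H(z)\le\tfrac12\big(H(z)+H(x^*)\big)+\mu n\ln2+\mu/6.$$

Therefore $H(z)-H(x^*)\le2n\mu\le\epsilon$.

**Complexity:** There are $O(D\log m+\log(1/\epsilon))$ values of $\mu$. Lemmas 9 and 11 bound the cost of each by $m^{1+o(1)}(D\log(1/\epsilon))^{O(1)}$. This proves Theorem 3 for (GPO). □

## 3 Efficiently solving (GPP)

### 3.1 GPP with tame norms

As in [15], we search for the Lagrange multiplier. A final convex combination makes the output exactly feasible. The next lemma holds for every norm, and it completes the proof of Theorem 3.

**Lemma 12.** *An $\epsilon$-solution of (GPP) can be obtained from $O(\log(1/\epsilon))$ calls that return $(\epsilon/2)$-solutions of (GPO), with one evaluation of $N$ per call.*

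*Proof.* Write $F_0=F(0,y)$. We may assume $F_0>0$ and $N(y)>\gamma$. We maintain multipliers $\lambda_-<\lambda_+$ and corresponding $(\epsilon/2)$-solutions $x_\pm$ with

$$N(x_-)>\gamma\ge N(x_+).$$

Start with $\lambda_-=0$, $x_-=y$ and $\lambda_+=2F_0/\gamma$. This is valid because $\lambda_+N(x_+)\le(1+\epsilon/2)F_0$. Bisect until $(\lambda_+-\lambda_-)\gamma\le\epsilon F_0/2$.

Choose $t\in[0,1]$ with $tN(x_-)+(1-t)N(x_+)=\gamma$. Then $x=tx_-+(1-t)x_+$ is feasible. If $F^*$ is the optimal value of (GPP), we have

$$F(x_\pm,y)\le F^*+\lambda_\pm\big(\gamma-N(x_\pm)\big)+\epsilon F_0/2.$$

Combining these with weights $t$ and $1-t$ gives

$$F(x,y)\le F^*+(\lambda_+-\lambda_-)\gamma+\epsilon F_0/2\le F^*+\epsilon F_0.\qquad\square$$

#### 3.1.1 Implication for the Euclidean case

For either Euclidean problem, strong convexity shows that an $\epsilon$-solution $x$ satisfies $\|x-x^*\|_2\le\sqrt\epsilon\,\|y\|_2$. Theorem 3 thus computes the proximity operator or projection itself to high accuracy, within the same time bound.

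### 3.2 GPP with the remaining patterns

We now prove Theorem 4. By Lemma 12 it suffices to treat (GPP).

A pattern that is not tame contains an exponent $p$ that precedes an exponent $q<p$, where either $q=1$ or $p=\infty$. A gate with one child and weight one is the identity, whatever its exponent. We can therefore fill all other layers with such gates, and it suffices to treat the pattern $(p,q)$.

**Making the system nonnegative.** Given (LP), add variables $\bar z_j$ and equations $z_j+\bar z_j=U$. In the original rows, substitute $U-\bar z_j$ for $z_j$ wherever its coefficient is negative. All coefficients are now nonnegative, and by feasibility so are the right-hand sides. Add the equation $z_1+\bar z_1=U$ to each original row to make its right-hand side positive. Then divide every row by its right-hand side.

We obtain a matrix $W\ge0$, with $n_1$ rows and $n_2$ columns, that has the following properties.

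- It has $O(m)$ nonzeros and no zero row or column.
- Its nonzero entries and their reciprocals are at most $(mU)^{O(1)}$.
- We have $Wv^*=\mathbf 1$ for some $v^*$ with $0\le v^*\le U$.

It suffices to find $v\ge0$ with $\|Wv-\mathbf 1\|_\infty\le\delta'$, for a suitable $\delta'=\delta/(mU)^{O(1)}$. Put $d=W^T\mathbf 1$, so that $d^Tv=\mathbf 1^TWv$.

**Case (i): $q=1<p<\infty$.** Take

$$N(x)=\big\|W|x|\big\|_p,\qquad\gamma=n_1^{1/p},\qquad y=\Lambda d$$

for a large $\Lambda$. Let $x$ be an $\epsilon$-solution, and put $v=|x|$ and $t=Wv$. The point $v$ is no farther from $y$ than $x$ is, and $v^*$ is feasible. Expanding the squares gives

$$\sum\nolimits_j(1-t_j)\le\frac{\|v^*\|_2^2}{2\Lambda}+\frac{\epsilon\Lambda\|d\|_2^2}{2}=:\sigma.$$

Since $\sum_jt_j^p\le n_1$,

$$\sum\nolimits_j\big(t_j^p-1-p(t_j-1)\big)\le p\sigma.$$

Each summand is at least $c_p\min\{1,(t_j-1)^2\}$, for a constant $c_p>0$. Choosing first $1/\Lambda$ and then $\epsilon$ of size $(\delta/(mU))^{O(1)}$ ensures $\|t-\mathbf 1\|_\infty\le\delta'$.

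**Case (ii): $q<p=\infty$.** Choose $0<\sigma\le1/(2U)$ smaller than every row sum of $W$. The constraints

$$|x|\le\mathbf 1,\qquad W|x|^q\le W\mathbf 1-\sigma\mathbf 1$$

define the unit ball of a circuit with pattern $(\infty,q)$ and size $O(m)$. Project $y=\mathbf 1+qd$ onto this ball.

For an $\epsilon$-solution $x$, put $t=\mathbf 1-|x|$ and $v=(\mathbf 1-|x|^q)/\sigma$. Feasibility gives $v\ge0$ and $Wv\ge\mathbf 1$. Bernoulli's inequality gives $\sigma v\le qt$. Up to an additive constant, the objective at $|x|$ equals $q\,d^Tt+\frac12\|t\|_2^2$, and it is no larger than at $x$.

Compare with the feasible point $(\mathbf 1-\sigma v^*)^{1/q}=\mathbf 1-t^*$. It satisfies $t^*\le\sigma v^*$ and

$$qt^*\le-\ln(\mathbf 1-\sigma v^*)\le\sigma v^*+(\sigma v^*)^2.$$

The comparison yields

$$\|Wv-\mathbf 1\|_1=d^T(v-v^*)\le\sigma U^2\big(\|d\|_1+n_2\big)+\frac{\epsilon\|y\|_2^2}{2\sigma}.$$

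Choosing first $\sigma$ and then $\epsilon$ of size $(\delta/(mU))^{O(1)}$ makes this at most $\delta'$. □

## 4 Further extensions

The first two extensions below follow from the proofs above. The third is open.

1. **Other regular gates.** Section 2 uses regular gates only through (2.3), the convexity of $N_v(z^{1/a})^a$, and the bounds $\max_ew_eN_c\le N_g\le\sum_ew_eN_c$. These hold if the gate applies any absolute norm $\phi$, equal to one on the coordinate vectors, for which $\phi(z^{1/a})^a$ is convex and $\phi(z^{1/b})^b$ is concave on the positive orthant. At the weighted inputs $t$, take $\pi_e=t_e\,\partial_e\phi(t)/\phi(t)$; then (2.3) consists of the two tangent-plane inequalities. Theorem 3 therefore holds for such gates, provided that their values and gradients can be computed in linear time.

2. **Dual norms.** Let $N$ be $(a,b)$-tame and $c\ge0$. Define $\omega_i$ for $N$ as in Lemma 5, and take $y_i=1/\omega_i$, $f_i(t)=c_i|y_i-t|$ and $\gamma=1$. The optimal value of (GPP) is $F(0,y)-N^*(c)$, and $F(0,y)\le nm^DN^*(c)$. So the dual norm $N^*(c)$ can be evaluated to relative error $\epsilon$ within the time bound of Theorem 3.

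3. **Smaller overhead.** We do not know whether the dependence on $D$ can be removed, or whether polylogarithmically many narrow boxes can replace the recursion in Algorithm 1.

## 5 Conclusions

For a fixed sequence of exponents, the cost of proximity and projection with arbitrary weights and overlaps is decided by the positions of the $\ell_1$ and $\ell_\infty$ layers. If the former are outermost and the latter innermost, both problems can be solved to high accuracy in almost-linear time, for every distance of the form (1.1). Otherwise the Euclidean problems are already as hard as sparse linear programming. The latter statement is a reduction, and we prove no unconditional lower bound. The algorithm is theoretical, and we have not implemented it.
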